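\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\hcov}{\widehat{\cov}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of consistency for diffusion matrix estimation\\ from population time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When individuals cannot be followed over time, the intrinsic noise of a dynamical system has to be inferred from the way a population spreads.
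Forrow showed that two population snapshots and an estimate of the velocity field give a consistent estimator of the mean diffusion matrix, with an explicit error bound.
We give a short, self-contained proof of that theorem.
The bias is obtained by inserting a single test function in the Fokker-Planck equation, and the variance by writing the sample covariance as an orthogonal sum.
The proof uses the original moment assumptions and gives a smaller constant.
\end{abstract}

\section{Introduction}

Predicting the fate of a cell requires knowing both where it is being pushed and how much it fluctuates along the way.
Single-cell sequencing makes the second question hard, because each cell can be measured only once.
Forrow~\cite{Forrow2024} proposed a direct answer: move one snapshot forward along the estimated velocities, compare its covariance with that of a later snapshot, and attribute the difference to diffusion.
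The estimator takes one line to define, while its published analysis takes eight lemmas.
This paper proves the same guarantees with two short ones.

\subsection{Background}

The state of an individual is modeled by a stochastic differential equation (SDE) in $\mathbb{R}^d$,
\[
\dd\ve{X}(s)=\ve{v}(\ve{X}(s),s)\dd s+\sigma(\ve{X}(s),s)\dd\ve{B}(s),
\qquad \D=\tfrac12\sigma\sigma^\top .
\]
We take $\ve{v}$ and $\D$ in $C^{2,1}$, the class of functions with continuous derivatives up to order two in space and order one in time. Set
\[
\A f=\partial_s f+\ve{v}\cdot\nabla f+\tr(\D\nabla^2 f).
\]
For a family of probability distributions $p_s$, write $\E_s f=\int f(\ve{x},s)\,p_s(\mathrm{d}\ve{x})$.
The family solves the Fokker-Planck equation if, for each time $b$,
\begin{equation}
\E_b f-\E_0 f=\int_0^b \E_s[\A f]\dd s
\label{e:FP}
\end{equation}
whenever $f\in C^{2,1}$ vanishes for large $|\ve{x}|$.
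Classical solutions satisfy Eq.~\eqref{e:FP} by integration by parts, and the marginals of the SDE satisfy it by It\^o's formula.
It is the only fact about the dynamics that we use.

Snapshots alone do not in general determine $\ve{v}$ and $\D$~\cite{Weinreb2018}.
One remedy is to restrict the model, as Guan et al.\ do for linear drifts~\cite{Guan2024} and gradient drifts~\cite{Guan2025}.
Another is to treat one coefficient as given.
Nguyen and Malysheva~\cite{Nguyen2026} fix the diffusion and estimate the drift by applying a quadrature rule to Eq.~\eqref{e:FP}.
Forrow~\cite{Forrow2024} takes the drift from measurements such as RNA velocity~\cite{LaManno2018} and estimates the diffusion.

The only earlier proof of Forrow's theorem that we know is the original one.
For the bias, it differentiates $\E[X_iX_j]-\E[X_i]\E[X_j]$ twice in time, using the adjoint of the commutator of $\partial_s$ with the Fokker-Planck operator.
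It then bounds three groups of terms separately and applies Taylor's theorem.
For the sampling error, it reconstructs a variance formula from the $k$-statistic and cumulant identities in~\cite{Stuart1994}.

We keep Forrow's split into bias and sampling error, and the use of the Cauchy-Schwarz inequality for the velocity error.
We replace the two long calculations by working in coordinates centered at the moving population mean.
The devices that make this work are classical.
The weight in our test function is that of the integral remainder in an It\^o-Taylor expansion~\cite{Kloeden1992}, and our orthogonal sum is the Hoeffding decomposition of a $U$-statistic~\cite{Hoeffding1948,Vaart1998}.
Both are verified directly, so no result from these sources or from~\cite{Forrow2024} is needed.

\subsection{Paper outline}

Section~\ref{s:theory} motivates the test function (\S\ref{s:forecast}) and states the theorem (\S\ref{s:consistency}).
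Section~\ref{s:example} compares the bound with an exactly solvable case, and Section~\ref{s:conclusion} concludes.
The complete proof is in Section~\ref{s:proof}.

We place the two snapshots at times $0$ and $h$; these are $t$ and $t+\delta t$ in~\cite{Forrow2024}.
Vectors are bold, $\ve{X}(s)$ has law $p_s$, and $\ve{X}=\ve{X}(0)$.
For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $|\cdot|$ is the Euclidean norm of the entries.
For a scalar function, $\|f\|_q=\sup_{0\le s\le h}(\E_s|f|^q)^{1/q}$ when $1\le q<\infty$.

\section{Theory}
\label{s:theory}

\subsection{Forecasting the covariance}
\label{s:forecast}

Let $\ve{y}=\ve{x}-\E_s\ve{x}$ be the position relative to the population mean.
The $(i,j)$ entry of the covariance is then a single expectation, $\E_s[y_iy_j]$, and its rate of change is the expectation of $y_iv_j+y_jv_i+2\D_{ij}$.
An observer at time $s$ who extrapolates linearly to time $h$ would therefore predict the value $\E_s f$, where
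\begin{equation}
f=y_iy_j+(h-s)\,g,\qquad g=y_iv_j+y_jv_i+2\D_{ij}.
\label{e:test}
\end{equation}
The prediction made at $s=h$ is exact.
The prediction made at $s=0$ is, up to $O(h^2)$, the covariance of $\ve{X}+h\ve{v}(\ve{X},0)$ plus $2h\,\E_0\D$.
Eq.~\eqref{e:FP} gives the difference between the two.

\subsection{Consistency from joint measurements}
\label{s:consistency}

The data are two independent samples, each of $n\ge2$ iid points, from $p_0$ and $p_h$, together with an estimate $\hat{\ve{v}}$ of $\ve{v}(\cdot,0)$.
With $\hcov$ denoting the sample covariance normalized by $n-1$, Forrow's estimator is
\[
\widehat\D=\frac{\hcov(\ve{X}(h))-\hcov(\ve{Y})}{2h},
\qquad \ve{Y}=\ve{X}+h\hat{\ve{v}}(\ve{X}).
\]
We write $\ve{e}=\hat{\ve{v}}-\ve{v}(\cdot,0)$ for the velocity error and $\eps=\sup_{\ve{x}}\|\ve{e}(\ve{x})\|_\infty$ for its size.

\begin{theorem}[{\cite[Theorem 1]{Forrow2024}}]
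\label{thm:main}
Let $p_s$ solve the Fokker-Planck equation.
Assume that $\ve{x}$, $\ve{v}$, $\D$, and the derivatives of $\ve{v}$ and $\D$ up to order two in space and order one in time have fourth moments under $p_s$ that are bounded uniformly in $s$. Then
\begin{equation}
\|\widehat\D-\E_0\D\|_\infty\le O(\eps+h)+O_p\!\left(\frac{1}{h\sqrt n}\right).
\label{e:main}
\end{equation}
\end{theorem}

In particular, $\widehat\D$ is consistent when $\eps\to0$, $h\to0$, and $h\sqrt n\to\infty$.
The order symbols refer to any regime in which $h$ and $h\eps$ stay bounded, as is implicit in~\cite{Forrow2024}.
Theorem~\ref{thm:explicit} in the supplement gives explicit constants for all $h$ and $\eps$.
The original proof treats $\hat{\ve{v}}$ as fixed. Our proof of Theorem~\ref{thm:main} also allows it to be fitted on the same samples.

\section{Example}
\label{s:example}

All the terms of the bound already appear for a linear drift.
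Take $d=1$, $v=-x$, $\D=1$, and the stationary solution $p_s=\mathcal{N}(0,1)$.
If $\hat v(x)=-x+\eps\sign x$, then $Y=(1-h)X+h\eps\sign X$, so
\[
\E\widehat\D-1=\frac{1-\var Y}{2h}-1=-\sqrt{2/\pi}\,(1-h)\,\eps-\frac h2\,(1+\eps^2).
\]
The bias thus contains terms of order $\eps$ and $h$. Its term $h\eps^2/2$ explains why Eq.~\eqref{e:main} needs $h\eps$ to be bounded.
When $\eps=0$ both samples are Gaussian, and
\[
\var\widehat\D=\frac{1+(1-h)^4}{2h^2(n-1)},
\]
which matches the order of the sampling term.

\section{Conclusion}
\label{s:conclusion}

Centering at the population mean shortens both halves of the analysis of $\widehat\D$.
It turns the covariance into an expectation to which the Fokker-Planck equation applies directly, and it makes the terms of the sample covariance orthogonal.
For fixed $\hat{\ve{v}}$, the proof uses $\eps$ only as a bound on the standard deviations of the $e_i(\ve{X})$, so mean-square accuracy of the velocities can replace uniform accuracy in Theorem~\ref{thm:explicit}.
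We have not addressed the questions raised in~\cite{Forrow2024} about consistency at fixed $h$ or recovery of the dependence of $\D$ on $\ve{x}$.

\begin{thebibliography}{10}

\bibitem{Forrow2024}
Aden Forrow.
\newblock Consistent diffusion matrix estimation from population time series.
\newblock arXiv:2408.14408, 2024.

\bibitem{Guan2025}
Vincent Guan, Joseph Janssen, Nicolas Lanzetti, Antonio Terpin, Geoffrey Schiebinger, and Elina Robeva.
\newblock Gradient-flow SDEs have unique transient population dynamics.
\newblock arXiv:2505.21770, 2025.

\bibitem{Guan2024}
Vincent Guan, Joseph Janssen, Hossein Rahmani, Andrew Warren, Stephen Zhang, Elina Robeva, and Geoffrey Schiebinger.
\newblock Identifying drift, diffusion, and causal structure from temporal snapshots.
\newblock arXiv:2410.22729, 2024.

\bibitem{Hoeffding1948}
Wassily Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
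\newblock {\em Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{Kloeden1992}
Peter~E. Kloeden and Eckhard Platen.
\newblock {\em Numerical Solution of Stochastic Differential Equations}.
\newblock Springer, 1992.

\bibitem{LaManno2018}
Gioele La~Manno et al.
\newblock RNA velocity of single cells.
\newblock {\em Nature}, 560(7719):494--498, 2018.

\bibitem{Nguyen2026}
Nam~D. Nguyen and Valeriya Malysheva.
\newblock Beyond gradient flow: Identifiability and recovery from distribution snapshots.
\newblock arXiv:2609.35060, 2026.

\bibitem{Stuart1994}
Alan Stuart and Keith Ord.
\newblock {\em Kendall's Advanced Theory of Statistics}, volume~1.
\newblock Halsted Press, 1994.

\bibitem{Vaart1998}
Aad~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}, chapters 11--12.
\newblock Cambridge University Press, 1998.

\bibitem{Weinreb2018}
Caleb Weinreb, Samuel Wolock, Betsabeh~K. Tusi, Merav Socolovsky, and Allon~M. Klein.
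\newblock Fundamental limits on dynamic inference from single-cell snapshots.
\newblock {\em PNAS}, 115(10):E2467--E2476, 2018.

\end{thebibliography}

\section{Supplement}
\subsection{Proof of Theorem~\ref{thm:main}}
\label{s:proof}

After listing the assumptions (\S\ref{s:assumptions}), we derive the explicit bound (\S\ref{s:statement}) from a lemma on the bias (\S\ref{s:bias}) and a lemma on the sampling error (\S\ref{s:sampling}).
Theorem~\ref{thm:main} follows in \S\ref{s:velocity}.

\subsubsection{Assumptions}
\label{s:assumptions}

These are the moment assumptions of~\cite[Theorem 2]{Forrow2024}, with the same constants. Each holds for all indices.

\begin{assumption}
\label{a:state}
The raw and central fourth moments of $Y_i$, and of $X_i(s)$ for $0\le s\le h$, are at most $C_{\ve{x}}^4$.
\end{assumption}

\begin{assumption}
\label{a:coefficients}
For $w\in\{\ve{v},\D\}$, each entry $u$ of $w$ satisfies
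\[
\|u\|_4\le C_w,\qquad
\|\partial_su\|_2\le C_{w_t},\qquad
\|\partial_ku\|_2\le C_{w_x},\qquad
\|\partial_k\partial_\ell u\|_2\le C_{w_{xx}}.
\]
\end{assumption}

For such an entry, H\"older's inequality with $\frac14+\frac12=\frac34$ gives
\begin{equation}
\|\A u\|_{4/3}\le K_w:=C_{w_t}+d\,C_{\ve{v}}C_{w_x}+d^2C_\D C_{w_{xx}}.
\label{e:Kw}
\end{equation}
We will also use the product rule
\begin{equation}
\A(\phi\psi)=\phi\,\A\psi+\psi\,\A\phi+2\nabla\phi^\top\D\nabla\psi .
\label{e:product}
\end{equation}

Call $f\in C^{2,1}$ \emph{admissible} if $\|f\|_{4/3}$, all $\|\partial_kf\|_{4/3}$, and $\|\A f\|_1$ are finite.
Eq.~\eqref{e:FP} extends to admissible $f$, for $b\le h$, by the usual cutoff.
Indeed, apply it to $\chi_Rf$, where $\chi_R(\ve{x})=\chi(\ve{x}/R)$, $\chi\in C_c^\infty$, and $\chi(\ve{0})=1$.
By Eq.~\eqref{e:product}, for $R\ge1$ and a constant $c_\chi$,
\[
|\A(\chi_Rf)-\chi_R\A f|\le \frac{c_\chi}{R}\,(|\ve{v}|+|\D|)(|f|+|\nabla f|).
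\]
The right side has expectation $O(1/R)$ uniformly in $s$ by H\"older's inequality. Now let $R\to\infty$ and use dominated convergence.

\subsubsection{Theorem statement}
\label{s:statement}

\begin{theorem}
\label{thm:explicit}
Let $p_s$ solve the Fokker-Planck equation, fix $\hat{\ve{v}}$, and suppose Assumptions~\ref{a:state} and~\ref{a:coefficients} hold. Set
\[
K=C_{\ve{v}}^2+C_{\ve{x}}K_{\ve{v}}+2d\,C_\D C_{\ve{v}_x}+K_\D .
\]
For every $\xi>0$, with probability at least $1-\xi$,
\[
\|\widehat\D-\E_0\D\|_\infty\le
C_{\ve{x}}\eps+\frac h2\left(\eps^2+C_{\ve{v}}^2+K\right)+\frac{d\,C_{\ve{x}}^2}{h\sqrt{n\xi}} .
\]
\end{theorem}

This implies~\cite[Theorem 2]{Forrow2024}, which is the same inequality with $K$ replaced by the larger number $K+C_{\ve{v}}^2+C_{\ve{x}}K_{\ve{v}}$, equal to $C/2$ in the notation used there.

\begin{proof}
By Lemma~\ref{lemma:sampling} and independence of the two samples, each entry of $\widehat\D$ has variance at most $C_{\ve{x}}^4/(nh^2)$.
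Hence $\E|\widehat\D-\E\widehat\D|^2\le d^2C_{\ve{x}}^4/(nh^2)$.
By Markov's inequality, $\|\widehat\D-\E\widehat\D\|_\infty\le dC_{\ve{x}}^2/(h\sqrt{n\xi})$ with probability at least $1-\xi$.
Add the bound of Lemma~\ref{lemma:bias}.
\end{proof}

\subsubsection{Bias}
\label{s:bias}

\begin{lemma}[Bias]
\label{lemma:bias}
Under the hypotheses of Theorem~\ref{thm:explicit},
\[
\|\E\widehat\D-\E_0\D\|_\infty\le C_{\ve{x}}\eps+\frac h2\left(\eps^2+C_{\ve{v}}^2+K\right).
\]
\end{lemma}

\begin{proof}
The functions $x_i$ and $v_i$ are admissible, so by Eq.~\eqref{e:FP} the mean $\ve{m}(s)=\E_s\ve{x}$ is $C^1$ with $\ve{m}'=\E_s\ve{v}$.
Put $\ve{y}=\ve{x}-\ve{m}(s)$, fix $i,j$, and take $f$ and $g$ from Eq.~\eqref{e:test}.
The product rule gives $\A(y_iy_j)=g-y_im_j'-y_jm_i'$ and therefore
\begin{align*}
\A f&=(h-s)\,\A g-y_im_j'-y_jm_i',\\
\A g&=\big[(v_i-m_i')v_j+y_i\,\A v_j+2(\D\nabla v_j)_i+\A\D_{ij}\big]+\big[i\leftrightarrow j\big],
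\end{align*}
where the second bracket is the first with $i$ and $j$ exchanged.
By H\"older's inequality and Eq.~\eqref{e:Kw}, the four terms in a bracket are bounded in $\|\cdot\|_1$ by the four terms of $K$, in order.
Thus $\|\A g\|_1\le2K$, and $\|\A f\|_1$ is finite.
Each term of $f$ or $\nabla f$ is a product of an $L^4$ factor and an $L^2$ factor, so $f$ is admissible.
Since $\E_s\ve{y}=\ve{0}$, Eq.~\eqref{e:FP} yields
\begin{equation}
|\E_hf-\E_0f|=\left|\int_0^h(h-s)\,\E_s[\A g]\dd s\right|\le Kh^2.
\label{e:remainder}
\end{equation}

With $\ve{v}$ and $\ve{e}$ now evaluated at $\ve{X}$ and time $0$, the endpoint values are
\[
\E_hf=\cov(\ve{X}(h))_{ij},\qquad
\E_0f=\big(\cov(\ve{X}+h\ve{v})-h^2\cov(\ve{v})+2h\,\E_0\D\big)_{ij}.
\]
Substitute $\ve{X}+h\ve{v}=\ve{Y}-h\ve{e}$ and use that $\hcov$ is unbiased to get
\[
(\E\widehat\D-\E_0\D)_{ij}
=\frac{\E_hf-\E_0f}{2h}
-\frac{\cov(Y_i,e_j)+\cov(e_i,Y_j)}{2}
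+\frac h2\big(\cov(e_i,e_j)-\cov(v_i,v_j)\big).
\]
By Eq.~\eqref{e:remainder} and the Cauchy-Schwarz inequality, the three terms have absolute value at most $Kh/2$, $C_{\ve{x}}\eps$, and $h(\eps^2+C_{\ve{v}}^2)/2$.
\end{proof}

\subsubsection{Sampling error}
\label{s:sampling}

\begin{lemma}[Sample covariance]
\label{lemma:sampling}
Suppose the coordinates of $\ve{Z}$ have central fourth moments at most $c^4$.
For $n\ge2$ iid samples, each entry of $\hcov(\ve{Z})$ is unbiased and has variance at most $2c^4/n$.
\end{lemma}

\begin{proof}
Let $a_k,b_k$ be coordinates $i,j$ of the $k$th sample of $\ve{Z}-\E\ve{Z}$, and let $\gamma=\E[a_1b_1]$.
Translation does not change $\hcov$, so
\[
\hcov(\ve{Z})_{ij}-\gamma
=\frac1n\sum_k(a_kb_k-\gamma)-\frac1{n(n-1)}\sum_{k<\ell}(a_kb_\ell+a_\ell b_k).
\]
Each summand averages to zero over any one of the samples it involves.
Any two summands involve different sets of samples, so they are orthogonal.
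The left side therefore has mean zero and variance
\[
\frac{\E[a_1^2b_1^2]-\gamma^2}{n}+\frac{\E[a_1^2]\,\E[b_1^2]+\gamma^2}{n(n-1)}
\le\frac{\E[a_1^2b_1^2]+\E[a_1^2]\,\E[b_1^2]}{n}\le\frac{2c^4}{n}.\qedhere
\]
\end{proof}

\subsubsection{Velocity estimation error}
\label{s:velocity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $\hat{\ve{v}}$, we have $|Y_i|\le|X_i|+h|v_i|+h\eps$.
So Assumptions~\ref{a:state} and~\ref{a:coefficients} hold with uniform constants while $h$ and $h\eps$ are bounded, and Theorem~\ref{thm:explicit} gives Eq.~\eqref{e:main}.

If $\hat{\ve{v}}$ depends on the samples, compare $\widehat\D$ with the estimator $\widehat\D_{\ve{v}}$ that uses the true velocity, to which the previous case applies with $\eps=0$.
Let $S=\|\hcov(\ve{X}+h\ve{v})\|_\infty$, which is $O(1)+O_p(n^{-1/2})$ by Lemma~\ref{lemma:sampling}.
Each $e_i$ has sample variance at most $2\eps^2$, so the Cauchy-Schwarz inequality for sample covariances gives
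\[
\|\widehat\D-\widehat\D_{\ve{v}}\|_\infty\le\eps\sqrt{2S}+h\eps^2\le\eps\,(1+S+h\eps).
\]
Since $h\eps$ is bounded, this is $O(\eps)+O_p(1/(h\sqrt n))$.
\end{proof}

\end{document}
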